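# Phase Transitions in Bayesian Density Deconvolution with Ordinary Smooth or Vanishing Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the worst-case posterior convergence rate of the Dirichlet process location mixture of Normals in density deconvolution with ordinary smooth errors. Let the true density be compactly supported and $\eta$-Hölder, and let the errors have a positive density of order $\beta>1$ with regular tails. For standard priors on the bandwidth, the rate in $L_p$, $1\le p\le 2$, is $n^{-\eta_*/(2\eta_*+2\beta+1)}$, where $\eta_*=\min\{\eta,\,5/2,\,\eta+3-\beta\}$. The posterior is therefore adaptively minimax exactly when $\eta\le5/2$ and $\beta\le3$. For $\beta>\eta+3$ it can be inconsistent, with $L_1$ error tending to $2$, although the problem is only mildly ill-posed. A simple modification of the data restores the minimax exponent for all $\eta$ and $\beta$. For Normal errors of scale $n^{-a}$ and $\eta\le2$, we show that the threshold between consistency and inconsistency is $a=1/(\eta+1)$.

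**Some Key Words**: Density deconvolution, Dirichlet process mixtures, Lower bounds, Ordinary smooth errors, Posterior inconsistency.

**Short Title**: Phase Transitions in Bayesian Deconvolution

## 1 Introduction

In density deconvolution, the density $f_X$ of a variable $X$ has to be learned from proxies
$$W_i=X_i+U_i,\qquad i=1,\dots,n. \tag{1}$$
The errors $U_i$ are independent of the $X_i$ and have a known density $\psi$, so the sample $\mathbf W_{1:n}$ comes from $f_W=f_X\star\psi$. A prior $\Pi$ on $f_X$ yields the posterior
$$\Pi(B\mid \mathbf W_{1:n})=\frac{\int_B\prod_{i}f_W(W_i)\,d\Pi(f_X)}{\int\prod_{i}f_W(W_i)\,d\Pi(f_X)}. \tag{2}$$
We ask how quickly (2) concentrates when the $X_i$ have a fixed density $f_{0X}$.

The frequentist benchmarks go back to Carroll and Hall (1988), Stefanski and Carroll (1990) and Fan (1991a, 1991b). Supersmooth errors allow only logarithmic rates. For ordinary smooth errors, whose characteristic function decays like $|t|^{-\beta}$, the minimax rate for densities of smoothness $\eta$ is $n^{-\eta/(2\eta+2\beta+1)}$.

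The standard prior is the Dirichlet process mixture model (DPMM) with Normal kernels (Ferguson, 1973; Lo, 1984; Escobar and West, 1995). Without measurement error it adapts to smoothness, under conditions that bound the derivatives of the density relative to the density itself (Kruijer, et al., 2010; Shen, et al., 2013). Sarkar, Pati, Mallick and Carroll (2013) began the study of its rates in model (1). They considered supersmooth errors, asked how small such errors must be to do no harm, and left the ordinary smooth case open.

Later work on that case has given upper bounds. Donnet, et al. (2018) obtained nearly minimax $L_2$ rates from an inversion inequality, in a framework that takes as a hypothesis the accuracy with which positive Normal mixtures approximate the truth. Rousseau and Scricciolo (2021, 2024) constructed such approximations for Laplace and Linnik errors, which have $\beta\le2$, and deduced nearly minimax Wasserstein rates. Their adaptive rates require a condition that restricts how the truth approaches zero. Related upper bounds are in Gao and van der Vaart (2016), Knapik and Salomond (2018), Bariletto, et al. (2026) and, for sieve estimators, Di Marzio, et al. (2026). These results suggest that the DPMM should be optimal for all ordinary smooth errors.

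We show that it is not, and we find its actual rate. Over a Hölder class the posterior behaves as though the smoothness were
$$\eta_*=\min\{\eta,\ 5/2,\ \eta+3-\beta\}. \tag{3}$$
The second term comes from double zeros of the density and does not involve the errors. The third is specific to deconvolution. Each unit of error smoothness beyond $3$ cancels a unit of smoothness of the truth, and once $\eta_*<0$ the posterior can become singular to the truth. To our knowledge, neither this threshold nor inconsistency under ordinary smooth errors has been found before. The same mechanism gives a sharp answer to the question about small errors.

Our upper bounds follow the scheme of Ghosal, et al. (2000), with tests built from concentration inequalities as in Giné and Nickl (2011), Ray (2013) and Sarkar, et al. (2013). Their new ingredient is a sharp approximation theorem for positive mixtures in negative Sobolev norms, with no condition on the zeros of the density. Lower bounds for posteriors are usually obtained by comparing prior masses (Castillo, 2008). We instead move the Dirichlet weights along directions that preserve local moments, as in the proof of Carathéodory's theorem, and show that the posterior cannot concentrate along them.

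Section 2 fixes notation and Section 3 states the main results. Section 4 gives general conditions for upper and lower bounds, which are proved in the Appendix. Section 5 collects auxiliary results, and Section 6 derives the main theorems from them. Section 7 treats vanishing errors, and Section 8 lists what remains open.

## 2 Notations

We write $\varphi_h$ for the $\mathrm{Normal}(0,h^2)$ density, $Z$ for a standard Normal variable, and $f_{0W}=f_{0X}\star\psi$. The Fourier transform is $\hat f(t)=\int e^{itx}f(x)dx$, and the Sobolev norms are $\|f\|_{(s)}^2=(2\pi)^{-1}\int(1+t^2)^s|\hat f(t)|^2dt$ for $s\in\mathbb R$. Also $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $KL(p,q)=\int p\log(p/q)$.

Let $r$ be the largest integer strictly below $\eta>0$. The space $C^\eta$ consists of the functions on $\mathbb R$ with bounded derivatives up to order $r$, the last being Hölder of order $\eta-r$. Let $\mathcal F_\eta$ be the set of densities in $C^\eta$ supported in $[-1,1]$. A compactly supported $f\in C^\eta$ satisfies the standard bound
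$$\int_{|t|>T}|\hat f(t)|^2dt\lesssim T^{-2\eta}. \tag{4}$$

Here $\lesssim$ is inequality up to a constant, and $\simeq$ means that it holds both ways. The constants $c$ and $C$ may change from line to line. A property holds *a posteriori* if the expected posterior probability that it fails tends to zero.

## 3 Main Results

The prior is that of Sarkar, et al. (2013). We set $f_X=F\star\varphi_h$, where $F=\sum_k\pi_k\delta_{\mu_k}$ is a Dirichlet process with concentration $\alpha>0$ and base distribution $P_{0\mu}$, and $h\sim P_{0h}$ is independent of $F$.

**Conditions 1.** 1. $P_{0\mu}$ has a continuous positive density. 2. For some $\gamma\in[1,2]$, $P_{0h}$ has a density that is $\gtrsim\exp(-Ch^{-\gamma})$ near zero.

Exponential, Weibull and inverse-gamma priors on $h$ have $\gamma=1$. The conjugate inverse-gamma prior on $h^2$ has $\gamma=2$.

**Conditions 2.** 1. $|\hat\psi(t)|\simeq(1+|t|)^{-\beta}$ on $\mathbb R$ for some $\beta>1$. In particular, $\psi$ is bounded and continuous. 2. $\psi$ is positive, and on $\{|x|>1\}$ it is smooth with $|\psi^{(k)}|\le C_k\psi$ for every $k$.

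Examples are the Linnik densities with $1<\beta\le2$ and the symmetric gamma densities, $\hat\psi(t)=(1+t^2)^{-\beta/2}$. The latter include the sum of $k$ independent Laplace variables, for which $\beta=2k$.

**Theorem 1.** *Assume Conditions 1 with $\gamma=1$ and Conditions 2. Let $\beta<\eta+3$ and $\xi_n=n^{-\eta_*/(2\eta_*+2\beta+1)}$, with $\eta_*$ as in (3). There is a $\kappa<\infty$ with the following properties.*

*(a) For every $f_{0X}\in\mathcal F_\eta$ and $1\le p\le2$,*
$$E_{f_{0W}}\Pi\{\|f_X-f_{0X}\|_p>\xi_n(\log n)^{\kappa}\mid\mathbf W_{1:n}\}\to0 .$$
*The convergence is uniform over subsets of $\mathcal F_\eta$ that are bounded in $C^\eta$.*

*(b) There is a fixed $f_{0X}\in\mathcal F_\eta$ such that, for every interval $I$ of positive length on which $f_{0X}$ is bounded away from zero,*
$$E_{f_{0W}}\Pi\Big\{\int_I|f_X-f_{0X}|<\xi_n(\log n)^{-\kappa}\;\Big|\;\mathbf W_{1:n}\Big\}\to0 .$$

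**Theorem 2.** *Assume Conditions 1 and 2, and let $\beta>\eta+3+(\gamma-1)/2$. There is a fixed $f_{0X}\in\mathcal F_\eta$ such that, for every $\delta>0$,*
$$E_{f_{0W}}\Pi\{\|f_X-f_{0X}\|_1>2-\delta\mid\mathbf W_{1:n}\}\to1 .$$

Take $\eta=2$ and $\gamma=1$ as an example. With Laplace errors the posterior has the minimax rate $n^{-2/9}$. If the error is a sum of two Laplace variables, its rate is $n^{-1/11}$, against the minimax $n^{-2/13}$. With a sum of three it is inconsistent, also under the conjugate prior, while the minimax rate is $n^{-2/17}$.

The threshold $3$ comes from second moments. A Hölder density can contain an isolated bump, narrower than $h$, with mass of order $h^{\eta+1}$. A positive mixture of kernels $\varphi_h$ can match its mass and mean, but overstates its second moment by about $h^{\eta+3}$. This second moment is a smooth functional, so errors of no order can hide the discrepancy. Ordinary roughness at scale $h$, in contrast, is damped to $h^{\eta+\beta}$. For $\beta>3$ the bump therefore decides the bandwidth. Since all components share that bandwidth, the density is undersmoothed everywhere.

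Both losses in (3) arise where the truth is close to zero. They can be removed by mixing the data with a known distribution, a device used for other purposes by Yang and Barron (1999). Let $q$ be the density proportional to $\exp\{-1/(4-x^2)\}$ on $(-2,2)$.

**Theorem 3.** *Assume Conditions 1 with $\gamma=1$ and Conditions 2. Replace each $W_i$, independently with probability $1/2$, by a draw from $q\star\psi$, and compute (2) from the new sample. For every $\eta>0$, $f_{0X}\in\mathcal F_\eta$ and $1\le p\le2$, a posteriori*
$$\|(2f_X-q)-f_{0X}\|_p\lesssim n^{-\eta/(2\eta+2\beta+1)}(\log n)^{3+6\beta}.$$

## 4 Sufficient Conditions for Posterior Convergence and for Its Failure

In this section Conditions 1 and 2 hold, and $f_{0X}$ is a bounded density supported in $[-2,2]$. The first theorem reduces upper bounds to an approximation problem.

**Theorem 4.** *Suppose that for some $s>1$ and all small $h$ there is a probability measure $F_h$ on $[-3,3]$ with*
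$$\|F_h\star\varphi_h-f_{0X}\|_{(-\beta)}\lesssim h^s\log(1/h). \tag{5}$$
*Put $h_n=n^{-1/(2s+\gamma)}$, $\Lambda_n=h_n^{-\gamma}(\log n)^6$ and $\epsilon_n=(\Lambda_n/n)^{1/2}=h_n^s(\log n)^3$.*

*(a) A posteriori,*
$$\int_{|t|\le\Lambda_n}(1+t^2)^{-\beta}|\hat f_X(t)-\hat f_{0X}(t)|^2dt\le C\epsilon_n^2. \tag{6}$$

*(b) If also $\gamma=1$, $s>\beta$ and $f_{0X}\in C^{s-\beta}$, then a posteriori $\|f_X-f_{0X}\|_p\lesssim h_n^{s-\beta}(\log n)^{3+6\beta}$ for $1\le p\le2$.*

By Parseval's identity, (6) implies that for every Schwartz function $u$
$$\Big|\int u\,(f_X-f_{0X})\Big|\lesssim\epsilon_n\|u\|_{(\beta)}+\int_{|t|>\Lambda_n}|\hat u(t)|\,dt. \tag{7}$$

The second theorem shows that a small bandwidth forces the posterior to be diffuse.

**Theorem 5.** *Let $n^{-1/2}\le\ell_n\to0$ and $\rho_n=(n\ell_n^{2\beta+1})^{-1/2}$. Suppose that the event*
$$\mathcal E_n=\Big\{h\le\ell_n/\log n,\ \int_{-4}^4f_X\ge1/2\Big\}$$
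*holds a posteriori.*

*(a) If $f_{0X}$ is bounded away from zero on an interval $I$ of positive length and $\delta_n\to0$, then a posteriori $\int_I|f_X-f_{0X}|\ge\delta_n(1\wedge\rho_n)$.*

*(b) If $\rho_n\to\infty$, then for every $\delta>0$, a posteriori $\|f_X-f_{0X}\|_1>2-\delta$.*

## 5 Auxiliary Results

### 5.1 Approximation by Positive Mixtures of Normals

Fix an integer $m>\eta+\beta$. Choose a bounded even function $K$, supported in $[-1,1]$, such that $K\star\varphi_1$ has integral one and vanishing moments of orders $1,\dots,m$. This prescribes finitely many moments of $K$, among them $\int K=1$ and $\int x^2K=-1$. Put $K_h=h^{-1}K(\cdot/h)$. Approximate inverses of this kind are due to Rousseau (2010) and Kruijer, et al. (2010).

We have $|\hat K(t)e^{-t^2/2}-1|\lesssim1\wedge|t|^m$. Summing (4) over dyadic frequency bands for the second case, we get
$$\|g\star K_h\star\varphi_h-g\|_{(-\beta)}\lesssim
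\begin{cases}h^\beta\|g\|_2,& g\in L_2,\\ h^{\eta+\beta},& g\in C^\eta\text{ with compact support}.\end{cases} \tag{8}$$
The difficulty is that $g\star K_h$ may be negative, and truncating it would lose the factor $h^\beta$.

**Lemma 1.** *Every $f\in\mathcal F_\eta$ satisfies (5) with $s=\eta_*+\beta$. The constants depend on $f$ only through its $C^\eta$ norm.*

**Proof.** Partition the line into cells $Q$ of length $\ell=Rh$, where $R\ge2$ is a constant to be chosen. Let $M_Q=\sup_Qf$ and $B=R\ell^\eta$. Call $Q$ *heavy* if $M_Q\ge B$. Let $f_1$ be the restriction of $f$ to the heavy cells and let $f_2=f-f_1$, so that $0\le f_2\le B$.

**Step 1: the heavy cells.** Until $R$ is fixed, constants do not depend on it. Let $Q$ be heavy, and let $3Q$ be its union with its two neighbors. On $3Q$, $f$ is within $C\ell^\eta\le CM_Q/R$ of a polynomial of degree $r$. This polynomial is $O(M_Q)$ on $Q$, so its derivative is $O(M_Q/\ell)$ on $3Q$. Hence
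$$|f(x)-f(y)|\le CM_Q\{|x-y|/\ell+1/R\},\qquad x,y\in3Q. \tag{9}$$

Put $S=f_1\star K_h$, with positive and negative parts $S_\pm$. Let $Q^+$ and $Q^-$ be $Q$ lengthened and shortened by $h$ at both ends. By (9), $|S-f|\le CM_Q/R$ on $Q^-$. On $Q^+\setminus Q^-$, which has length $4h$, we have $|S|\le CM_Q$. Therefore
$$\int_{Q^+}S_-\le CM_Q\ell/R .$$
Applying (9) near a maximum point of $f$ on the closure of $Q$, we also find, for large $R$, an interval $J_Q\subset Q^-$ of length $c\ell$ on which $S\ge M_Q/2$.

Write $S_-=\sum_Qs_Q$, summing over heavy cells, where the $s_Q\ge0$ live on disjoint sets and $s_Q$ vanishes outside $Q^+$. Let $p_Q$ be the polynomial of degree less than $m$, restricted to $J_Q$, whose moments of orders $0,\dots,m-1$ equal those of $s_Q$. Rescaling $Q$ to unit length gives
$$\|p_Q\|_\infty\le C\|s_Q\|_1/\ell\le CM_Q/R .$$
Now fix $R$ so large that the right side is at most $M_Q/2$. Then
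$$G_1=S+\sum_Q(s_Q-p_Q)=S_+-\sum_Qp_Q$$
is nonnegative, and $\int G_1=\int f_1$.

Each $s_Q-p_Q$ has $L_2$ norm $\lesssim\|s_Q\|_2$. As its first $m$ moments vanish, it is the $m$th derivative of a function supported in $Q^+$ with $L_2$ norm $\lesssim h^m\|s_Q\|_2$. The sets $Q^+$ have bounded overlap. Thus $\|G_1-S\|_{(-b)}\lesssim h^b\|S_-\|_2$ for $b=0$ and $b=m$, and by Hölder's inequality for $b=\beta$. Now apply (8) to $f$ and to $f_2$, and use $\|f_2\|_2\lesssim h^\eta$. This gives
$$\|G_1\star\varphi_h-f_1\|_{(-\beta)}\lesssim h^{\eta+\beta}+h^\beta\|(f\star K_h)_-\|_2. \tag{10}$$

**Step 2: the negative part.** Let $\zeta=\eta\wedge(5/2)$. We claim that
$$\|(f\star K_h)_-\|_2\lesssim h^\zeta\log(1/h). \tag{11}$$
For $\zeta\le2$ this follows from $|f\star K_h-f|\lesssim h^\zeta$.

For $\zeta>2$ we have $f\star K_h=f-h^2f''/2+O(h^\zeta)$. The negative part is thus $O(h^\zeta)$ outside the sets
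$$A_\lambda=\{\lambda\le f''<2\lambda,\ f<h^2\lambda\},$$
where $\lambda$ runs over the $O\{\log(1/h)\}$ dyadic numbers between $h^{\zeta-2}$ and $\|f''\|_\infty$. On $A_\lambda$ it is $O(h^2\lambda)$.

Cover $[-1,1]$ by intervals of length $c\lambda^{1/(\zeta-2)}$. On any of them that meets $A_\lambda$ we have $f''\ge\lambda/2$. If such an interval contains two points of $A_\lambda$ at distance $D$, then at their midpoint $0\le f\le h^2\lambda-\lambda D^2/16$, so $D\le4h$. Hence $A_\lambda$ has measure $\lesssim h\lambda^{-1/(\zeta-2)}$. Its contribution to the squared norm is
$$\lesssim h^5\lambda^{2-1/(\zeta-2)}\le h^{2\zeta},$$
because the exponent of $\lambda$ is nonpositive and $\lambda\ge h^{\zeta-2}$. This proves (11).

**Step 3: the remaining mass.** We shrink mass toward its mean to offset the variance added by the kernel. Jones (1991) discusses this correction for a whole kernel estimate. Here it is applied on blocks of equal mass.

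Cut $[-1,1]$ into consecutive intervals $I_1,\dots,I_k$, each of $f_2$-mass $m_0=6Bh$, and a last interval of smaller mass. Each $I_i$ has length at least $6h$. Let $Y_i$ have density $f_21_{I_i}/m_0$, with mean $\bar y_i$ and variance $V_i$. This density is at most $1/(6h)$, so $V_i\ge(6h)^2/12=3h^2$. Define
$$Y_i'=\bar y_i+(1-h^2/V_i)^{1/2}(Y_i-\bar y_i)\in I_i .$$
With $Z$ independent of $Y_i$, the variable $Y_i'+hZ$ has the same mean and variance as $Y_i$. Let $G_2$ equal $m_0$ times the density of $Y_i'$ on $I_i$, and $f_2$ on the last interval. Then $0\le G_2\le2B$ and $\int G_2=\int f_2$. In particular, $\|G_2\star\varphi_h-f_2\|_2\lesssim h^\eta$.

Let $u$ be a Schwartz function, and let $u_i$ be $u$ minus its quadratic Taylor polynomial at $\bar y_i$. Since two moments match,
$$Eu(Y_i'+hZ)-Eu(Y_i)=E\{u_i(Y_i')-u_i(Y_i)\}+E\{u_i(Y_i'+hZ)-u_i(Y_i')-hZu_i'(Y_i')\}.$$
On $I_i$ we have $|u_i'(x)|\le|x-\bar y_i|\int_{I_i}|u'''|$. So the first term is at most $\tfrac12h^2\int_{I_i}|u'''|$ in absolute value. The second is at most $\tfrac12h^2E\{Z^2\int_{I_i(Z)}|u'''|\}$, where $I_i(Z)$ is the $h|Z|$-neighborhood of $I_i$.

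These neighborhoods lie in $[-1-|Z|,1+|Z|]$, and no point belongs to more than $2+|Z|$ of them. By the Cauchy–Schwarz inequality, the sum over $i$ is $\lesssim h^2\|u'''\|_2$. The last interval contributes at most $m_0h^2\|u''\|_\infty\lesssim m_0h^2\|u\|_{(3)}$ to $\int u\,(G_2\star\varphi_h-f_2)$. By duality,
$$\|G_2\star\varphi_h-f_2\|_{(-3)}\lesssim m_0h^2\simeq h^{\eta+3}.$$
Interpolating with the $L_2$ bound when $\beta<3$, we obtain
$$\|G_2\star\varphi_h-f_2\|_{(-\beta)}\lesssim h^{\eta+(\beta\wedge3)}. \tag{12}$$

Take $F_h$ with density $G_1+G_2$, and combine (10), (11) and (12). ∎

### 5.2 Densities That Force a Small Bandwidth

Let $\chi$ be an even $C^\infty$ density that is positive exactly on $(-1,1)$.

**Lemma 2.** *Let $s=\eta_*+\beta$, and define $h_n,\Lambda_n,\epsilon_n$ as in Theorem 4. There are $f_{0X}\in\mathcal F_\eta$ and $\kappa_0<\infty$ such that, for large $n$, (6) implies $h<\bar h:=h_n(\log n)^{\kappa_0}$.*

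**Proof.** Suppose that (6) holds and $h\ge\bar h$. In each case we show that $\bar h^s\lesssim h_n^s(\log n)^C$, with $C$ not depending on $\kappa_0$. This is a contradiction when $\kappa_0$ is large. We use the fact that
$$u\star\varphi_{\bar h}\ge0\quad\text{implies}\quad\int uf_X=\int(u\star\varphi_h)\,dF\ge0. \tag{13}$$

**Case $s=\eta+3$.** Let $f_{0X}$ be any member of $\mathcal F_\eta$ that, in a neighborhood of the origin, is a positive multiple of
$$\sum_{j\ge10}2^{-j\eta}\chi\{2^j(x-1/j)\}.$$
The summands have disjoint supports and are bounded in $C^\eta$, so the sum is in $C^\eta$. Choose $j\simeq\log n$ with $\bar h/4<2^{-j}\le\bar h/2$. With $d=(\log n)^{-3}$ and $y=x-1/j$, put
$$u(x)=(y^2-\bar h^2/2)\exp\{-y^2/(2d^2)\}.$$
The product of $\exp\{-y^2/(2d^2)\}$ with a Normal density of variance $\bar h^2$ is proportional to a Normal density of variance $\bar h^2d^2/(\bar h^2+d^2)\ge\bar h^2/2$. Hence $u\star\varphi_{\bar h}\ge0$.

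On the $j$th bump, whose mass is $\simeq\bar h^{\eta+1}$, we have $u\le-\bar h^2/5$. On the rest of the support, $|y|\gtrsim(\log n)^{-2}$, so $u=o(1/n)$. By (13), $\int u(f_X-f_{0X})\gtrsim\bar h^{\eta+3}$. On the other hand, $\|u\|_{(\beta)}\lesssim d^{-\beta}$ and the last term of (7) is $o(1/n)$. So (7) gives $\bar h^{\eta+3}\lesssim\epsilon_n(\log n)^{3\beta}$.

**Case $s=\beta+5/2$.** Let $f_{0X}(x)=cx^2\chi(x)$. Take a Schwartz density $g$ such that $\hat g$ has compact support and $\int x^2g<1$. Define $u_1$ by $\hat u_1(t)=\hat g(t)e^{t^2/2}$, and let $u=u_1(\cdot/\bar h)$. Then $u\star\varphi_{\bar h}=g(\cdot/\bar h)\ge0$. By dominated convergence,
$$\bar h^{-3}\int uf_{0X}\to c\chi(0)\int x^2u_1=c\chi(0)\Big(\int x^2g-1\Big)<0 .$$
Moreover $\|u\|_{(\beta)}\lesssim\bar h^{1/2-\beta}$, and $\hat u$ vanishes beyond $\Lambda_n$. Now (7) and (13) give $\bar h^{\beta+5/2}\lesssim\epsilon_n$.

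**Case $s=\eta+\beta$.** Let
$$f_{0X}(x)=c\chi(x)\Big\{2+\sum_{j\ge1}j^{-2}2^{-j\eta}\cos(2^jx)\Big\}.$$
Choose $j$ with $2^j\simeq(\log n)/\bar h$, and consider $|t-2^j|\le1$. There $|\hat f_X(t)|\le e^{-\bar h^2t^2/2}=o(1/n)$. Also $|\hat f_{0X}(t)|\gtrsim j^{-2}2^{-j\eta}$, because $\hat\chi\ge1/2$ on $[-1,1]$ and $\hat\chi$ decays faster than any power. So (6) gives $j^{-2}2^{-j(\eta+\beta)}\lesssim\epsilon_n$. ∎

### 5.3 Kullback–Leibler Conditions

The first lemma controls the tails of convolved densities.

**Lemma 3.** *Assume Conditions 2.*

*(a) $\psi(w-x)\lesssim e^{C|x|}\psi(w)$ for all $w$ and $x$. Hence $f_{0W}\simeq\psi$ if $f_{0X}$ is supported in $[-2,2]$, and $f_W\gtrsim\psi$ if $\int_{-4}^4f_X\ge1/2$.*

*(b) Let $e=\nu\star\varphi_h-f$, where $h\le1$, and the signed measure $\nu$ and the bounded function $f$ are supported in $[-3,3]$. For $|w|>7$,*
$$|\psi\star e(w)|\lesssim\psi(w)\{\|e\|_{(-\beta)}+|\nu|(\mathbb R)\exp(-c/h^2)\}.$$

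**Proof.** Part (a) holds because $\log\psi$ is bounded on $[-1,1]$ and Lipschitz on each side of it.

For (b), take a smooth cutoff $\omega$ that equals one on $[-4,4]$ and vanishes outside $[-5,5]$. By Condition 2.2 and (a), $\|\omega\,\psi(w-\cdot)\|_{(\beta)}\lesssim\psi(w)$. This bounds $\int\omega(x)\psi(w-x)e(x)dx$ by the first term. The remainder is at most a multiple of $\psi(w)\int_{|x|>4}\exp(C|x|)(|\nu|\star\varphi_h)(x)dx$, which gives the second. ∎

The next two lemmas are versions of arguments in Ghosal, et al. (2000) and Ghosal and van der Vaart (2007). They hold for any error density.

**Lemma 4.** *(a) For large $n$, every $b\in[1/n,1]$ and every probability measure $F^*$ on $[-3,3]$,*
$$\Pi\{\|(F-F^*)\star\varphi_b\|_1\le n^{-6}\}\ge\exp\{-Cb^{-1}(\log n)^2\}.$$
*On this event, $\|(F-F^*)\star\varphi_{b'}\|_\infty\le n^{-5}$ for all $b'\ge2b$.*

*(b) The prior probability that the $N$ largest atoms of $F$ carry mass less than $1-\delta$ is at most $\{\alpha\log(1/\delta)\}^N/N!$.*

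**Proof.** (a) Split $[-3,3]$ into $O(1/b)$ intervals of length at most $b$. On each, replace $F^*$ by at most $k=\lceil\log n\rceil$ atoms with the same moments of orders $0,\dots,k-1$. Since $\|\varphi_b^{(k)}\|_1\le b^{-k}\sqrt{k!}$, Taylor's formula shows that $F^*\star\varphi_b$ changes by at most $2/\sqrt{k!}\le n^{-7}$ in $L_1$.

Let $V_1,\dots,V_M$ be the cells of a grid of mesh $n^{-8}$ that contain these atoms, so $M\lesssim b^{-1}\log n$. Let $p_1,\dots,p_M$ be their masses. Let $V_0$ be the rest of the line, with $p_0=0$. Write $F(V_j)=\Gamma_j/\sum_i\Gamma_i$, where the $\Gamma_j$ are independent gamma variables with shapes in $[cn^{-8},\alpha]$.

Each event $\{p_j\le\Gamma_j\le p_j+n^{-9}\}$ has probability at least $n^{-C}$. On their intersection, $\sum_j|F(V_j)-p_j|\le n^{-7}$. Moving mass within a cell costs at most $n^{-8}/b$ in $L_1$, so the $L_1$ bound follows. The supremum bound follows from $\varphi_{b'}=\varphi_b\star\varphi_{(b'^2-b^2)^{1/2}}$.

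(b) For the stick-breaking weights, $-\log(1-\sum_{k\le N}\pi_k)$ is a gamma variable with shape $N$ and rate $\alpha$. It falls below $x$ with probability at most $(\alpha x)^N/N!$. ∎

**Lemma 5.** *Let the observations have density $p_0$, which may depend on $n$. Suppose that $\Pi\{KL(p_0,f_W)\le A_n/n\}\ge e^{-A_n}$ with $A_n\ge1$, and let $N_n$ be integers with $N_n/A_n\to\infty$. If tests $\Phi_n$ satisfy*
$$E_{p_0}\Phi_n\to0,\qquad\int_{B_n}E_{f_W}(1-\Phi_n)\,d\Pi\le e^{-2N_n},$$
*then $B_n^c$ holds a posteriori. In particular, a posteriori the $N_n$ largest atoms of $F$ carry mass at least $1/2$.*

**Proof.** Let $D_n=\int\prod_i(f_W/p_0)(W_i)\,d\Pi$. Jensen's inequality gives $E(-\log D_n)\le2A_n$, and $E(\log D_n)_+\le ED_n\le1$. By Markov's inequality, $\Pr(D_n<e^{-N_n})\le(2A_n+1)/N_n\to0$. Fubini's theorem then gives $E\,\Pi(B_n\mid\mathbf W_{1:n})\le o(1)+e^{-N_n}$. For the last statement, take $\Phi_n=0$ and use Lemma 4(b). ∎

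We verify the hypothesis of Lemma 5 with the following inequality (Ghosal and van der Vaart, 2017, Appendix B):
$$KL(p,p')\lesssim(1+\log\|p/p'\|_\infty)\,d_H^2(p,p'). \tag{14}$$

## 6 Proof of the Main Theorems

**Theorem 1(a).** Lemma 1 gives (5) with $s=\eta_*+\beta>\beta$, and $f_{0X}\in C^{\eta_*}$. Theorem 4(b) applies with $h_n^{s-\beta}=\xi_n$. All bounds depend on $f_{0X}$ only through its $C^\eta$ norm.

**Theorems 1(b) and 2.** Take $f_{0X}$ from Lemma 2. The exponent $s=\min\{\eta+\beta,\ \beta+5/2,\ \eta+3\}$ exceeds $1$ whatever the sign of $\eta_*$. By Lemma 1 and Theorem 4(a), (6) holds a posteriori, and hence so does $h<h_n(\log n)^{\kappa_0}$.

Apply (7) to a fixed smooth $u$ with $1_{[-2,2]}\le u\le1_{[-4,4]}$. This shows that $\int_{-4}^4f_X\ge1/2$ a posteriori. Theorem 5 therefore applies with $\ell_n=h_n(\log n)^{\kappa_0+1}$, for which
$$\rho_n=h_n^{\eta_*+(\gamma-1)/2}(\log n)^{-(\kappa_0+1)(\beta+1/2)}.$$
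If $\gamma=1$ and $\eta_*>0$, Theorem 5(a) with $\delta_n=1/\log n$ gives Theorem 1(b). If $\beta>\eta+3+(\gamma-1)/2$, the exponent of $h_n$ is negative. Then $\rho_n\to\infty$, and Theorem 5(b) gives Theorem 2.

**Theorem 3.** The new sample follows model (1) with latent density $\tilde f=(f_{0X}+q)/2\in C^\eta$. Let $S=\tilde f\star K_h$ with $h$ small. On $[-3/2,3/2]$, $S$ is positive because $\tilde f$ is uniformly continuous and bounded below there. For $3/2\le|x|\le2-h^{1/3}$ and $|y|\le h$, we have $q(x+y)/q(x)=1+O(h^{1/3})$, so again $S(x)>0$. Elsewhere $|S|\lesssim\exp(-ch^{-1/3})$.

By (8), the measure with density $S_+/\int S_+$ satisfies (5) for $\tilde f$ with $s=\eta+\beta$. Apply Theorem 4(b), and note that $2f_X-q-f_{0X}=2(f_X-\tilde f)$. ∎

## 7 Accelerated Rates

Now let the errors be Normal with a known scale $\sigma=n^{-a}$, $a>0$. For $a\ge1/(2\eta+1)$ the error-free rate of estimation is attainable (Fan, 1992). Sarkar, et al. (2013, Theorem 3) state a posterior version at this noise level, under an additional integrability condition. The next theorem shows that on the full Hölder class, even consistency requires much smaller errors.

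**Theorem 6.** *Assume Conditions 1 with $\gamma=1$. Let $0<\eta\le2$ and $\psi=\varphi_\sigma$ with $\sigma=n^{-a}$.*

*(a) If $a>1/(\eta+1)$, there is a $c>0$ such that for every $f_{0X}\in\mathcal F_\eta$, a posteriori $\|f_X-f_{0X}\|_1\le n^{-c}$. The same holds for every $a>0$ if the posterior is computed as though there were no errors.*

*(b) There is a fixed $f_{0X}\in\mathcal F_\eta$ such that for all $a<1/(\eta+1)$ and $\delta>0$, a posteriori $\|f_X-f_{0X}\|_1>2-\delta$.*

In the range of (b), the posterior that ignores the errors is thus consistent, while the one that models them correctly is not.

**Proof.** We may assume that the data come from $p_0$, the density $f_{0W}$ conditioned on $[-2,2]$, because $\|p_0-f_{0W}\|_1\lesssim\exp(-c/\sigma^2)$. Let $G$ be the uniform density on $[-3,3]$ and let $b=n^{-1/(\eta+1)}$.

Apply Lemma 4(a) to $F^*=(1-1/n)f_{0X}+G/n$, and require $2b\le h\le3b$. Since $\eta\le2$, on this event $\|f_W-p_0\|_1\lesssim b^\eta$. Also $f_W\gtrsim1/n$ on $[-2,2]$. By (14), Lemma 5 applies with $N_n=\lceil b^{-1}(\log n)^3\rceil$. If the errors are ignored, so that $f_W=f_X$, the same holds with $p_0$ in place of $f_{0X}$ in $F^*$.

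**Part (a).** Partition $[-2,2]$ into cells of length $\lambda\simeq n^{-a'}$, where $1/(\eta+1)<a'<1$. Count the rest of the line as one more cell. By Hoeffding's inequality and a union bound, the empirical and true probabilities of every union of cells differ by at most $C(n\lambda)^{-1/2}$, except with probability $e^{-1/\lambda}\le e^{-2N_n}$. This holds under any sampling density. By Lemma 5, a posteriori
$$\sum_Q\Big|\int_Q(f_W-p_0)\Big|\lesssim(n\lambda)^{-1/2}, \tag{15}$$
and $N_n$ atoms carry at least half the mass of $F$.

Suppose $h\le b(\log n)^{-4}$. Then $f_W$ gives mass at least $1/4$ to a union of cells whose part in $[-2,2]$ has length $O\{N_nb(\log n)^{-4}\}=o(1)$. As $p_0$ is bounded, this contradicts (15). So $h>b(\log n)^{-4}$.

It follows that $\|f_X-f_W\|_1\lesssim\sigma/h$ is polynomially small, and this distance is zero if the errors are ignored. On $[-2,2]$, the densities $f_W$ and $p_0$ differ in $L_1$ from their cell averages by $O(\lambda/h)$ and $O(\lambda^{\eta\wedge1})$. Together with (15) and $\|p_0-f_{0X}\|_1\lesssim\sigma^\eta$, this proves (a).

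**Part (b).** For each large $j$, choose $\simeq j^{-10}2^j$ points $x_{jk}$ in $(1/(j+1),1/j)$. Keep them at distance at least $j^82^{-j}$ from each other and from the ends of this interval. Let
$$f_{0X}(x)=c\sum_{j,k}2^{-j\eta}\chi\{2^j(x-x_{jk})\}\in\mathcal F_\eta .$$

We first show that a posteriori $h<\bar h:=\sigma(\log n)^{-4}$. Choose $j$ with $\bar h/4<2^{-j}\le\bar h/2$. Put $V=\sigma^2+\bar h^2$ and $c_*=\sigma^2V/(\sigma^2+V)$, and define
$$T(w)=\sum_ku(w-x_{jk}),\qquad u(y)=\sigma^{-2}(y^2-c_*)\exp\{-y^2/(2\sigma^2)\}.$$
The spacing of the $x_{jk}$ is $\gtrsim\sigma(\log n)^4$, so $T$ is uniformly bounded. For $Y\sim\mathrm{Normal}(x,v)$,
$$Eu(Y)=\frac{\exp[-x^2/\{2(\sigma^2+v)\}]}{\sigma(\sigma^2+v)^{1/2}}\Big\{\frac{\sigma^4x^2}{(\sigma^2+v)^2}+\frac{\sigma^2v}{\sigma^2+v}-c_*\Big\}.$$

For $v=V$ this is nonnegative. So $\int Tf\ge0$ on the convex set $\mathcal C$ of location mixtures of $\mathrm{Normal}(0,V)$, which contains every $f_W$ with $h\ge\bar h$.

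For $v=\sigma^2$ and $|x|\le\bar h/2$, the term in braces is at most $-\bar h^2/10$. The bumps of level $j$ have total mass $\simeq j^{-10}2^{-j\eta}$. Pairing $u(\cdot-x_{jk})$ with any bump other than its own contributes $o(1/n)$ in total. Hence
$$\int Tp_0\le-\sigma^\eta(\log n)^{-C},\qquad\int T^2p_0\lesssim\sigma^\eta .$$
For any density $f$,
$$\Big|\int T(f-p_0)\Big|\le2d_H(f,p_0)\Big(\int T^2p_0\Big)^{1/2}+\|T\|_\infty d_H^2(f,p_0).$$
It follows that $d_H^2(f,p_0)\ge\sigma^\eta(\log n)^{-C}$ for all $f\in\mathcal C$.

A density can be tested against a convex set at Hellinger distance $d$ with both error probabilities at most $e^{-nd^2/2}$ (Ghosal and van der Vaart, 2017, Appendix D). Since $a<1/(\eta+1)$, $n\sigma^\eta$ exceeds $N_n$ by a power of $n$. Lemma 5 gives $h<\bar h$ a posteriori.

Next we count atoms. Fix $h<\bar h$ and a sample in $[-2,2]$, and let $L(F)$ be the likelihood. Moving the mass of $F$ outside $[-2,2]$ to the nearest endpoint does not decrease $L$, so $L$ has a maximizer $F'$ on $[-2,2]$. Apply Lemma 4(a) at scale $\sigma/2$ to $(1-1/n)F'+G/n$. On the resulting event $L(F)\ge(1-1/n)^nL(F')$. Therefore
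$$\int L\,d\Pi\ge\exp\{-C\sigma^{-1}(\log n)^2\}\sup L .$$
Together with Lemma 4(b), this shows that the $N=\lceil\sigma^{-1}(\log n)^3\rceil$ largest atoms carry mass at least $1-\delta/5$ with conditional posterior probability tending to one. The convergence is uniform in $h$ and in the sample.

Then $f_X$ gives mass at least $1-\delta/5-o(1)$ to a set of length $2N\bar h(\log n)^{1/2}=o(1)$. Since $f_{0X}$ is bounded, (b) follows. ∎

## 8 Discussion

The Dirichlet process location mixture of Normals attains the minimax exponent for ordinary smooth deconvolution over $\mathcal F_\eta$ precisely when $\eta\le5/2$ and $\beta\le3$. For smoother errors, features of tiny mass can set the common bandwidth and spoil the posterior on the whole support. The fit to the observed density gives no warning, since (6) holds with a polynomial rate even in the setting of Theorem 2. Theorem 3 provides a remedy that leaves the prior and the sampler unchanged.

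Several questions are not settled here. Our upper bounds assume compact support and $\gamma=1$, and Conditions 2 exclude one-sided errors and $\beta\le1$. The lower bound in Theorem 1 holds in every $L_p$ norm, but we have matched it only for $p\le2$. The lower bounds concern the posterior distribution, and its mean could behave better. Finally, Lemma 2 relies on a shared bandwidth and says nothing about mixtures in which each component has its own scale.

## Appendix A: Proof of Theorem 4

**Prior mass.** Let $e=F_{h_n}\star\varphi_{h_n}-f_{0X}$. Use $\|\psi\star e\|_2\simeq\|e\|_{(-\beta)}$ on $[-7,7]$, and Lemma 3(b) outside it. This gives
$$d_H^2(f_{0W},f_{0W}+\psi\star e)\le\int(\psi\star e)^2/f_{0W}\lesssim h_n^{2s}(\log n)^2 .$$
Let $F$ belong to the event of Lemma 4(a), with $F^*=F_{h_n}$ and $b=h_n$, and let $h\in[h_n,h_n+n^{-7}]$. Then $\|f_X-F_{h_n}\star\varphi_{h_n}\|_1\lesssim n^{-6}$, and $f_{0W}/f_W$ is bounded by Lemma 3(a). By (14),
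$$n\,KL(f_{0W},f_W)\lesssim nh_n^{2s}(\log n)^2=h_n^{-\gamma}(\log n)^2 .$$
These pairs $(F,h)$ have prior probability at least $\exp\{-Ch_n^{-\gamma}(\log n)^2\}$. So Lemma 5 applies with $N_n=\lceil h_n^{-\gamma}(\log n)^3\rceil$. Since $\gamma\le2<2s$, we have $N_n^2\le n$ for large $n$.

**Part (a).** Let $\mathbb P_n$ be the empirical measure. Let $\mathcal U$ be a countable dense set of the real functions $u$ with $\|u\|_2\le1$ and $\hat u$ supported in $[-\Lambda_n,\Lambda_n]$. Put
$$\Delta(f_W)=\sup_{u\in\mathcal U}\Big|\mathbb P_nu-\int uf_W\Big|=\Big\{\frac1{2\pi}\int_{|t|\le\Lambda_n}|\hat{\mathbb P}_n-\hat f_W|^2\Big\}^{1/2}.$$
When the data come from $f_W$, we have $E\Delta\le(\Lambda_n/n)^{1/2}$. The functions in $\mathcal U$ are bounded by $\Lambda_n^{1/2}$ and have variances at most $\|\psi\|_\infty$. Talagrand's inequality (Bousquet, 2003) gives
$$\Pr\big[\Delta>C\{E\Delta+(\|\psi\|_\infty x/n)^{1/2}+\Lambda_n^{1/2}x/n\}\big]\le e^{-x}.$$
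For $x=2N_n$ the threshold is at most $C'\epsilon_n$. Hence the test $1\{\Delta(f_{0W})>C'\epsilon_n\}$ has both error probabilities at most $e^{-2N_n}$ against every $f_W$ with $\sup_{u\in\mathcal U}|\int u(f_W-f_{0W})|>2C'\epsilon_n$. Lemma 5 and Condition 2.1 give (6).

**Part (b).** By Lemma 5, we may assume that (6) holds and that $N_n$ atoms carry at least half the mass of $F$. Then $\sum_k\pi_k^2\ge1/(4N_n)$. Put $\lambda=h_n(\log n)^{-5}$, so that $\lambda\Lambda_n=\log n$. By (6),
$$\|\varphi_\lambda\star(f_X-f_{0X})\|_2\lesssim\epsilon_n\Lambda_n^\beta+o(1/n)\to0 .$$
So $\|\varphi_\lambda\star f_X\|_2$ is bounded. If $h\le\lambda$, however,
$$\|\varphi_\lambda\star f_X\|_2^2\gtrsim\lambda^{-1}\sum_k\pi_k^2\gtrsim(\log n)^2 .$$
Hence $h>\lambda$, and $\int_{|t|>\Lambda_n}|\hat f_X|^2=o(1/n)$. Together with (4) and (6), this yields
$$\|f_X-f_{0X}\|_2\lesssim\epsilon_n\Lambda_n^\beta+\Lambda_n^{-(s-\beta)}\lesssim h_n^{s-\beta}(\log n)^{3+6\beta}.$$
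Finally, $\|f_X-f_{0X}\|_1=2\int_{-2}^2(f_{0X}-f_X)_+\le4\|f_X-f_{0X}\|_2$, and Hölder's inequality covers $1<p<2$. ∎

## Appendix B: Proof of Theorem 5

Write $\ell=\ell_n$, fix an integer $m>\beta$, and call the intervals $[j\ell,(j+1)\ell)$ *cells*. Since $f_{0W}$ is bounded and $n\ell\ge n^{1/2}$, Bernstein's inequality shows that, with probability tending to one, every cell meeting $[-7,7]$ contains at most $Cn\ell$ observations. We fix such a sample. In Steps 1 and 2, $R$ is a fixed integer on which constants may depend.

**Step 1: directions that the data hardly see.** Let $\nu$ be a signed measure on $R$ consecutive cells in $[-3,3]$. Suppose that $|\nu|(\mathbb R)\le m+1$ and that $\nu$ annihilates polynomials of degree less than $m$. Let $g=\psi\star\varphi_h\star\nu$ with $h\le\ell$. We claim that
$$\sum_{i=1}^ng^2(W_i)/\psi^2(W_i)\lesssim n\ell^{2\beta-1}. \tag{B.1}$$

We have $|\hat\nu(t)|\lesssim1\wedge|\ell t|^m$. Fix $b\in(1/2,1)$ with $b<\beta-1/2$. The Sobolev embedding on unit intervals, summed using the double integral form of the fractional norm, gives $\sum_j\sup_{[j,j+1]}u^2\lesssim\|u\|_{(b)}^2$. After rescaling,
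$$\ell\sum_{\text{cells }Q}\sup_Qg^2\lesssim\int(1+\ell^2t^2)^b\,|t|^{-2\beta}(1\wedge|\ell t|^{2m})\,dt\lesssim\ell^{2\beta-1}.$$
This handles the observations in $[-7,7]$. The same integral shows that $\|\nu\star\varphi_h\|_{(-\beta)}^2\lesssim\ell^{2\beta-1}$, so Lemma 3(b) handles the others.

**Step 2: a one-dimensional conditional posterior.** Fix $m+1$ cells $Q_0,\dots,Q_m$ among $R$ consecutive ones in $[-3,3]$. Let $y_j=F(Q_j)$, and let $F_j$ be the normalized restriction of $F$ to $Q_j$. Condition on $h$, on the $F_j$, and on $F$ outside these cells. Under the prior, the vector $y$ then has a fixed sum and a density proportional to $\prod_jy_j^{a_j-1}$. Here $a_j=\alpha P_{0\mu}(Q_j)\le C\ell<1$.

Choose $v\in\mathbb R^{m+1}$, as a measurable function of the $F_j$, such that $\max_j|v_j|=1$ and $\nu=\sum_jv_jF_j$ annihilates polynomials of degree less than $m$. This is possible because there are only $m$ linear constraints. One of them is $\sum_jv_j=0$.

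Condition further on the line $y+\mathbb Rv$, and parametrize it as $y(\theta)=y(0)+\theta v$. Increasing $\theta$ by $z$ adds $z\nu$ to $F$ and $zg$ to $f_W$. If $L$ denotes the likelihood, the conditional posterior density of $\theta$ is
$$p(\theta)\propto L(\theta)\prod_jy_j(\theta)^{a_j-1}$$
on the segment where all $y_j(\theta)>0$.

Take a $\theta$ at which $\mathcal E_n$ holds, so that $f_W\gtrsim\psi$. Let $\tau=c_1\ell\rho_n$ with $c_1$ small. By (B.1), $\tau^2\sum_i(g/f_W)^2(W_i)\le1/4$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\log\frac{L(\theta+z)}{L(\theta)}\ge z\sum_i\frac{g(W_i)}{f_W(W_i)}-\frac14,\qquad|z|\le\tau .$$
In one of the two directions the linear term is nonnegative, and there the likelihood ratio is at least $1/2$. Let $z^*$ be the distance from $\theta$ to the end of the segment in that direction. Since $p$ integrates to one,
$$p(\theta)\int_0^{\tau\wedge z^*}\prod_j\Big\{\frac{y_j(\theta\pm z)}{y_j(\theta)}\Big\}^{a_j-1}dz\le2, \tag{B.2}$$
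where the sign is that of the chosen direction.

**Step 3: part (a).** Let $f_{0X}\ge c_0>0$ on $I$. Choose $M\simeq1/\ell$ disjoint blocks in $I$, each made of $R=2m+3$ consecutive cells. In a block $J$, let $Q_0,\dots,Q_m$ be the cells in even positions. Put $\tau'=(c_1\wedge c_0/8)\,\ell\,(1\wedge\rho_n)$. For $\delta\le1$, call $J$ *accurate* if
$$\int_J|f_X-f_{0X}|\le\delta\tau' .$$

Suppose that at $\theta$ the event $\mathcal E_n$ holds and $J$ is accurate. The mass of $f_X$ on the middle half of $Q_j$ is at least $3c_0\ell/8$. It is also at most $y_j+\Pr\{|Z|>(\log n)/4\}$. Hence $y_j\ge c_0\ell/4\ge2\tau'$ for all $j$. Thus $\tau\wedge z^*\ge\tau'$, and the integrand in (B.2) is at least $(2/3)^{m+1}$ on $[0,\tau']$. It follows that $p(\theta)\lesssim1/\tau'$.

Next, integrate $\nu\star\varphi_h$ over the $\ell/2$-neighborhood of a cell with $|v_j|=1$. Since $h\le\ell/\log n$ and the cells $Q_j$ are separated, this shows that $\int_J|\nu\star\varphi_h|\ge1/2$. So the values of $\theta$ at which $J$ is accurate lie in an interval of length $4\delta\tau'$. Removing the conditioning,
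$$\Pi(\mathcal E_n,\ J\text{ accurate}\mid\mathbf W_{1:n})\lesssim\delta .$$

By Markov's inequality, the posterior probability that $\mathcal E_n$ holds and at least half the blocks are accurate is $O(\delta)$. If fewer than half are accurate, then
$$\int_I|f_X-f_{0X}|\ge M\delta\tau'/2\gtrsim\delta(1\wedge\rho_n).$$
Taking $\delta$ to be a large multiple of $\delta_n$ proves (a).

**Step 4: part (b).** Fix a large $R$. Cover $[-5/2,5/2]$ by disjoint blocks of $R$ consecutive cells, all inside $[-3,3]$. Call a cell $Q$ *moderate* if $\ell/R\le F(Q)\le R\ell$.

Take $m+1$ cells of one block. Suppose that at $\theta$ they are all moderate and $\mathcal E_n$ holds. The segment then has length at most $\sum_jy_j\le(m+1)R\ell$. This is below $\tau$ for large $n$, because $\rho_n\to\infty$. Also $z^*\ge\ell/R$.

At the end of the segment some $y_k$ vanishes, and $y_k(\theta\pm z)/y_k(\theta)=1-z/z^*$. The other ratios in (B.2) are at most $(m+1)R^2$. The integral in (B.2) is therefore at least
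$$c_R\int_0^{z^*}(1-z/z^*)^{a_k-1}dz=c_Rz^*/a_k\ge c_R' .$$
So $p(\theta)\le C_R$. As the segment has length $O(\ell)$, the posterior probability that $\mathcal E_n$ holds and these cells are all moderate is at most $C_R'\ell\to0$.

Sum over the $(m+1)$-subsets of a block and apply Markov's inequality. A posteriori, at most a fraction $1/R$ of the blocks contain more than $m$ moderate cells. The moderate cells then have total length at most $6(m+1)/R$. The cells with $F(Q)>R\ell$ have total length at most $1/R$.

Let $A$ be the union of both kinds of cells and their neighbors. Its length is at most $C/R$, with $C$ independent of $R$. The cells of the cover with $F(Q)<\ell/R$ carry total mass at most $6/R$. Every other atom of $F$ is at distance at least $\ell$ from $[-2,2]\setminus A$. Therefore
$$\int f_X\wedge f_{0X}\le\int_Af_{0X}+\int_{[-2,2]\setminus A}f_X\le\frac{C\|f_{0X}\|_\infty+6}{R}+\Pr(|Z|>\log n).$$
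Since $\|f_X-f_{0X}\|_1=2-2\int f_X\wedge f_{0X}$ and $R$ is arbitrary, (b) follows. ∎
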